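# A phase transition for data-induced multiscale Hessians in deep networks

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines when the hidden layers of a deep network inherit the scales of its data. Suppose the principal variances of the data decay like $j^{-a}$. In every layer of a wide network, the spectra of the feature covariance and of the Gauss–Newton Hessian then decay like $j^{-a}$ on one side of a sharp threshold, and like $j^{-1}$ on the other. GELU always inherits the data exponent, and ReLU never does. Tanh, sigmoid, softplus and SiLU inherit it for $a>2$ and lose it for $a<2$. For the first hidden layer, this threshold persists at finite width during training. On a geometric cascade of scales, these five smooth activations share one explicit spectral law. We derive the consequences for gradient descent and its multirate variant.

## 1 Introduction

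High-dimensional data rarely have the same size in all directions. Their principal values typically range over many orders of magnitude. Gradient descent (GD) is governed by the Hessian of the loss, so it matters how much of this structure passes through a network.

He et al. (2024) showed that the Hessian of a first-layer neuron is a weighted covariance of the data. This motivated their multirate gradient descent (MrGD), which assigns a learning rate to each scale. They also observed rapid decay among the leading Hessian eigenvalues of the second layer, and conjectured that it is related to their multiscale expansion of the loss gradient. A schedule based on the data can serve a deep network only if its hidden layers keep the scales of the data. Do they?

The answer is decided by a competition, which can be described informally as follows. Expand a layer in polynomials of the input. The activation gives degree $k$ a total weight of about $\exp(-k^\beta)$, where $\beta$ measures its smoothness. Data with variances $j^{-a}$ spread that weight over about $\exp(k^{1/a})$ directions. If $\beta>1/a$, the weight decays faster than the number of directions grows, and the data exponent survives. If $\beta<1/a$, the high degrees dominate the spectrum and the data exponent disappears.

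The contributions are the following.

1. We prove this phase transition for infinitely wide networks of any depth, without assuming independent input coordinates (Theorem 2.4).
2. For a power cascade of scales $\varepsilon,\varepsilon^2,\dots$, we find the spectral law with its exact constant (Theorem 2.6).
3. We treat finite widths and trained weights (Theorem 2.7). The conjectured decay holds in every layer for smooth activations and $a>2$. Below the threshold, it fails already after one hidden layer.
4. We determine the resulting condition number of the training problem and give a regime in which multirate schedules beat classical acceleration (Section 3).

### 1.1 Related Work

**Spectra induced by anisotropic data.** Yang et al. (2022) observed that Hessian and activation spectra mirror the input spectrum. Maloney et al. (2022) observed that nonlinear random features extend the power law of the data, and built a model of scaling laws on this. Wortsman & Loureiro (2025) characterized the spectra of polynomial inner-product kernels on power-law Gaussian data.

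The closest result is that of Paquette et al. (2026). For one random layer with a monomial activation of degree $p$, they obtain eigenvalues of order $(\log^{p-1}(j+1)/j)^a$, so the exponent is always inherited. We do not resolve logarithmic factors as they do. We treat depth and non-polynomial activations, where inheritance can fail.

**Smoothness of the activation.** The kernel recursions below come from Daniely et al. (2016) and Jacot et al. (2018). Murray et al. (2023) related their power series to their spectra. Bietti & Bach (2021) found the ReLU decay rates on spheres of fixed dimension, with exponents that approach $1$ as the dimension grows. Our estimates are uniform in the dimension.

We borrow three techniques. Bounding a Gram matrix from below by one Hadamard power follows Oymak & Soltanolkotabi (2020) and Panigrahi et al. (2020). The summation of Taylor coefficients in Appendix D.1 follows Cohen et al. (2011). The positive Fourier window in Appendix D.2 is in the spirit of Ingham (1936).

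**Multiple learning rates.** Kelner et al. (2022) and He et al. (2024) accelerate GD when the Hessian has separated scales. We ask which spectra a nonlinear network actually produces.

## 2 The loss landscape

We use infinitely many coordinates, so that no constant depends on the dimension. Remark 2.5 covers finite dimension.

**Assumption 2.1.** The input is $x=\tilde x/\|\tilde x\|$, with law $\mu$, where
$$\tilde x=(1,\ \varepsilon_1u_1,\ \varepsilon_2u_2,\ \dots),\qquad |u_i|\le1 .$$
There is a constant $M$ such that $(u_1,\dots,u_n)$ has a density bounded by $M^n$ for every $n$. The scales $\varepsilon_i$ are nonincreasing and form either

- a *power law*, $\varepsilon_i^2\asymp i^{-a}$ with $1<a<\infty$, or
- a *power cascade*, $\varepsilon_i=\varepsilon^i$ with $0<\varepsilon<1$. In this case we put $a=\infty$.

The basic example has independent $u_i$, uniform on $[-1,1]$, as in He et al. (2024). The constant coordinate takes the place of the first bias.

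### 2.1 Activation functions

Let $h_k(q)$ be the $k$-th coefficient of $z\mapsto\sigma(\sqrt q\,z)$ in the orthonormal Hermite basis of the standard Gaussian measure.

**Definition 2.2.** A summable sequence $p_k\ge0$ has *index* $\beta\in(0,1]$ if
$$p_k+p_{k+1}=\exp\big(-k^{\beta+o(1)}\big).$$
It has index $0$ if $p_k+p_{k+1}\ge k^{-C}$ for some $C$ and all large $k$. A Lipschitz activation $\sigma$ has index $\beta$ if $(h_k(q)^2)_k$ has index $\beta$ for every $q>0$.

**Proposition 2.3.** ReLU has index $0$. Tanh, sigmoid, softplus and SiLU have index $1/2$. GELU has index $1$.

*Proof.* See Appendix B.1. ∎

### 2.2 Deep learning with multiscale data

Consider the network and loss
$$f^0=x,\qquad f^\ell=\sigma(W^\ell f^{\ell-1}+b^\ell)\in\mathbb R^{n_\ell}\quad(\ell=1:L),\qquad f=W^{L+1}f^L,$$
$$\mathcal L=\tfrac12\,\mathbb E\,(f(x)-g(x))^2,$$
with $b^1=0$. Let $S_i(x)$ be the second derivative of the pointwise loss with respect to the $i$-th pre-activation of layer $\ell+1$. The Hessian of that neuron and the feature covariance of layer $\ell$ are
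$$\nabla^2_{W^{\ell+1}_{i,:}}\mathcal L=\mathbb E\big[S_i\,f^\ell (f^\ell)^T\big],\qquad C^\ell=\frac1{n_\ell}\mathbb E\big[f^\ell(f^\ell)^T\big].\tag{1}$$
For the output layer, $S_i\equiv1$. The Gauss–Newton part of the Hessian has a nonnegative weight in place of $S_i$.

**Multiscale Hessians at infinite width.** Take independent centered Gaussian parameters. Their variances are $\gamma^2>0$ in $W^1$, and $\gamma^2/n_{\ell-1}$ in $W^\ell$ and $\gamma_b^2\ge0$ in $b^\ell$ for $\ell\ge2$. Put $K_0(t)=c_1(t)=t$ and $q_1=\gamma^2$, and define
$$K_\ell=\sum_k h_k(q_\ell)^2c_\ell^{\,k},\qquad \dot K_\ell=\frac1{q_\ell}\sum_k k\,h_k(q_\ell)^2c_\ell^{\,k-1},$$
$$q_{\ell+1}=\gamma^2K_\ell(1)+\gamma_b^2,\qquad c_{\ell+1}=(\gamma^2K_\ell+\gamma_b^2)/q_{\ell+1}.$$
At infinite width, $K_\ell(x\cdot y)$ is the kernel of the features $f^\ell/\sqrt{n_\ell}$. Up to normalization, $K_{\ell-1}\prod_{h=\ell}^L\dot K_h$ is the kernel of $\nabla_{W^\ell}f$ (Daniely et al., 2016; Jacot et al., 2018).

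Call $K$ a *network kernel* if it is a polynomial with nonnegative coefficients in $K_0,\dots,K_L,\dot K_1,\dots,\dot K_L$ that involves at least one of them other than $K_0$. Let $\mathcal K$ be the integral operator on $L^2(\mu)$ with kernel $K(x\cdot y)$, and let $\lambda_1\ge\lambda_2\ge\cdots$ be its eigenvalues.

A covariance and its kernel have the same nonzero eigenvalues. The definition therefore covers the infinite-width spectra of each $C^\ell$, of the Gauss–Newton block of each layer, and of the full Gauss–Newton Hessian.

**Theorem 2.4.** Let Assumption 2.1 hold, let $\sigma$ have index $\beta$, and let $K$ be any network kernel. With the convention $\infty\cdot0=0$, the following hold as $j\to\infty$.

(a) If $a\beta>1$ and $a<\infty$, then $\lambda_j=j^{-a+o(1)}$.

(b) If $a\beta<1$, then $\lambda_j=j^{-1+o(1)}$.

*Proof.* See Appendices C.2 and C.3. ∎

The exponent $1$ is the smallest possible for an operator of finite trace. For tanh, the exponent jumps from $1$ to $2$ as $a$ crosses $2$. The result does not depend on the depth or on the weight variances.

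**Remark 2.5.** The proof has two immediate extensions.

*Single neurons.* The theorem remains true for the measure $S\,d\mu$, for any nonzero integrable weight $S\ge0$. The upper bounds use only the support and the total mass. The lower bounds apply to $\min(S,1)\,d\mu$, which after normalization satisfies Assumption 2.1 with a larger $M$.

*Finite dimension.* With $d$ coordinates, the estimates hold uniformly in $d$. The upper bounds hold for all $j$. The lower bound in (a) holds for $j\le d/2$, and the one in (b) for $j\le e^{d/3}$.

**The power cascade.** By Theorem 2.4(b), ReLU turns even exponentially decaying variances into a $1/j$ tail. Smooth activations behave differently.

**Theorem 2.6.** Let Assumption 2.1 hold with $\varepsilon_i=\varepsilon^i$, and let $\beta>0$. Every network kernel satisfies
$$\log\lambda_j\le-\Big(\frac{3\log(1/\varepsilon)}{\pi^2}+o(1)\Big)(\log j)^2.\tag{2}$$
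Equality holds in (2) if the $u_i$ are independent and uniform on $[-1,1]$.

*Proof.* See Appendix C.4. ∎

The constant comes from the multiscale expansion. The monomials of order $\varepsilon^m$ correspond to the integer partitions of $m$.

**Multiscale Hessians during training.** The derivative of the loss with respect to $W^1_{\nu i}$ carries the factor $x_i$ (He et al., 2024, Proposition 2.3). Hence GD and its stochastic versions displace the first layer by a matrix $\Delta$ with
$$|\Delta_{\nu i}|\le B\varepsilon_i .\tag{3}$$
Here $B$ bounds the sum, over all steps, of the learning rate times the size of the backpropagated signal. Condition (3) lets every neuron move by order one, so it allows feature learning.

**Theorem 2.7.** Let $\sigma$ be one of the activations in Proposition 2.3, let the scales be as in Assumption 2.1 with $\varepsilon_0=1$, and fix $B$.

(a) Suppose $\beta>0$ and $a>2$. Let $x$ have any distribution on the box $\{|x_i|\le\varepsilon_i\}$, for instance an empirical one. Let $B$ bound the entries of $W^1$, the biases, and the $\ell^1$ norms of the rows of $W^2,\dots,W^L$. Then, for $\ell=1:L$,
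$$\lambda_j(C^\ell)\le j^{-a+o(1)}$$
for a power law, and $\lambda_j(C^\ell)$ satisfies (2) for a cascade. The $o(1)$ terms are uniform in the widths, the weights and the distribution.

(b) Suppose $a\beta<1$. Let $x=(\varepsilon_iu_i)_{i\ge1}$, with independent $u_i$ uniform on $[-1,1]$. Let $G$ have $n=n_1$ rows and independent entries uniform on $[-1,1]$. With probability tending to one as $n\to\infty$, uniformly over all $W^1=G+\Delta$ satisfying (3),
$$\lambda_{\min}(C^1)=n^{-1+o(1)} .$$

*Proof.* See Appendix D. ∎

The Hessian in (1) lies between $\pm\|S_i\|_\infty n_\ell C^\ell$. Part (a) therefore bounds both its positive and its negative eigenvalues. Its proof uses the Taylor expansion in the small scales, which confirms the link conjectured by He et al. (2024).

Part (b) rules out any bound $Cj^{-1-\delta}$, $\delta>0$, that is uniform in the width. It concerns the tail of the spectrum and is compatible with fast decay among the leading eigenvalues.

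## 3 Multirate gradient descent

Define the *effective exponent* by $a_*=a$ if $a\beta>1$, and $a_*=1$ if $a\beta<1$. We consider quadratic losses whose Hessian is given by a network kernel. They arise when training the output layer or the linearized network.

### 3.1 Conditioning of the empirical loss

**Theorem 3.1.** In the setting of Theorem 2.4, let $a\beta\ne1$ and $a_*<\infty$. For $N$ independent samples, the matrix $\frac1N[K(x^{(i)}\cdot x^{(j)})]_{i,j\le N}$ has condition number $N^{a_*+o(1)}$, with probability tending to one.

*Proof.* See Appendix E.1. ∎

Below the threshold, GD with one learning rate thus reduces the training loss by a factor $\delta$ in $N^{1+o(1)}\log(1/\delta)$ steps. The scales of the data do not enter the exponent. Above the threshold they enter in full.

### 3.2 Comparison with traditional methods

Let the target $g$ be a centered Gaussian process with covariance $K(x\cdot y)$. For $K=K_L$, this is a random infinitely wide teacher network. Start from the zero predictor on the population loss. A method with prescribed learning rates and momenta has residual $P_t(\mathcal K)g$ after $t$ steps, where $\deg P_t\le t$ and $P_t(0)=1$. Its expected loss is
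$$\mathcal E_t=\tfrac12\sum_j\lambda_jP_t(\lambda_j)^2 .$$
Call the method *uniformly stable* if $|P_t|$ is bounded on $[0,\lambda_1]$ independently of $t$. The standard Chebyshev and Nesterov methods have this property.

**Corollary 3.2.** Let $a\beta\neq1$. If $a_*=\infty$, assume also that the $u_i$ are independent and uniform.

(i) GD with rate $1/\lambda_1$ has $\mathcal E_t=t^{-(1-1/a_*)+o(1)}$.

(ii) Every uniformly stable method has $\mathcal E_t\ge t^{-2(1-1/a_*)-o(1)}$.

(iii) MrGD with one step at each of the rates $1/\lambda_1,\dots,1/\lambda_t$ has $\mathcal E_t\le t^{-(a_*-1)+o(1)}$ if $a_*<\infty$. If $a_*=\infty$, it reaches the loss $\varepsilon^{2m}$ within $\exp\big((\pi+o(1))\sqrt{2m/3}\big)$ steps.

*Proof.* See Appendix E.2. ∎

Multirate steps therefore beat every uniformly stable method when $a_*>2$. The schedule in (iii) uses the exact eigenvalues and exact arithmetic.

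**Table 1.** The spectrum $\lambda_j$ of every layer, up to $o(1)$ terms in the exponent. Here $c_\varepsilon=3\pi^{-2}\log(1/\varepsilon)$.

| Activation | $1<a<2$ | $2<a<\infty$ | Power cascade |
|---|---|---|---|
| ReLU | $j^{-1}$ | $j^{-1}$ | $j^{-1}$ |
| tanh, sigmoid, softplus, SiLU | $j^{-1}$ | $j^{-a}$ | $e^{-c_\varepsilon\log^2j}$ |
| GELU | $j^{-a}$ | $j^{-a}$ | $e^{-c_\varepsilon\log^2j}$ |

## 4 Conclusion

The hidden layers of a wide network keep the decay exponent of the data when $a\beta>1$ and lose it when $a\beta<1$. A data-informed learning rate schedule must therefore take the activation into account.

The results are asymptotic, and the $o(1)$ terms may vanish slowly near the threshold. We have not treated the case $a\beta=1$. For trained networks, the lower bound is proved only for the first hidden layer.

## A Notations for the proofs

Constants $c,C>0$ depend only on the fixed parameters of the problem and may change between lines. Multi-indices $\alpha$ are finitely supported, and $\binom k\alpha=k!/\alpha!$ for $|\alpha|=k$. Put $\varepsilon_0=1$ and $R^2=\sum_{i\ge0}\varepsilon_i^2$. Under Assumption 2.1,
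$$x_0\ge1/R,\qquad x_i=x_0\varepsilon_iu_i\quad(i\ge1),\qquad |x_i|\le\varepsilon_i .$$

Let $\rho_k$ be the operator on $L^2(\mu)$ with kernel $(x\cdot y)^k$. It is positive and has trace one. Its nonzero eigenvalues are those of $\mathbb E[x^{\otimes k}(x^{\otimes k})^T]$. If $K(t)=\sum_kp_kt^k$, then $\mathcal K=\sum_kp_k\rho_k$.

For $0<s\le1$, the sum of the $s$-th powers of the singular values is subadditive on compact operators (McCarthy, 1967). Fatou's lemma extends this to norm-convergent series. Consequently
$$\lambda_j\ge p_k\lambda_j(\rho_k),\qquad j\lambda_j^s\le\operatorname{tr}\mathcal K^s\le\sum_kp_k^s\operatorname{tr}\rho_k^s .\tag{4}$$

Let $\mathcal A$ be a finite set of multi-indices of degree at most $k$ in $u_1,u_2,\dots$, and put $G_{\mathcal A}=[\mathbb E\,u^\alpha u^{\alpha'}]_{\alpha,\alpha'\in\mathcal A}$. Each term in the multinomial expansion of $(x\cdot y)^k$ is a positive kernel. Keeping only the features $x_0^{k-|\alpha|}x^\alpha=x_0^ku^\alpha\prod_i\varepsilon_i^{\alpha_i}$ gives
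$$\lambda_j(\rho_k)\ge R^{-2k}\Big(\min_{\alpha\in\mathcal A}\prod_i\varepsilon_i^{2\alpha_i}\Big)\lambda_j(G_{\mathcal A}).\tag{5}$$
Both (4) and (5) also hold for empirical measures.

## B Power series of the network kernels

### B.1 Proof of Proposition 2.3

For each listed activation, the distribution $\sigma''$ is even or odd. Its Fourier transform is bounded and has constant phase on $(0,\infty)$. There its modulus $F(\omega)$ is as follows.

| ReLU | tanh | sigmoid | softplus | SiLU | GELU |
|---|---|---|---|---|---|
| $1$ | $\frac{\pi\omega^2}{\sinh(\pi\omega/2)}$ | $\frac{\pi\omega^2}{\sinh\pi\omega}$ | $\frac{\pi\omega}{\sinh\pi\omega}$ | $\frac{\pi^2\omega^2\cosh\pi\omega}{\sinh^2\pi\omega}$ | $(1+\omega^2)e^{-\omega^2/2}$ |

For $k\ge2$, Gaussian integration by parts and Fourier inversion give
$$h_k(q)=\frac{q^{k/2}}{2\pi\sqrt{k!}}\int_{\mathbb R}(\mathrm i\omega)^{k-2}\,\widehat{\sigma''}(\omega)\,e^{-q\omega^2/2}\,d\omega .$$
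This vanishes for one parity of $k$. For the other parity there is no cancellation, and Stirling's formula yields
$$|h_k(q)|=\frac{\sqrt q}{\pi\sqrt{k!}}\int_0^\infty r^{k-2}e^{-r^2/2}F(r/\sqrt q)\,dr\asymp k^{-5/4}\,\mathbb E\,F(\chi_{k-1}/\sqrt q).$$
The chi variable $\chi_{k-1}$ lies in $[\sqrt k/2,2\sqrt k]$ except with probability $O(e^{-ck})$. Along this parity we obtain $h_k^2\asymp k^{-5/2}$ for ReLU, $\log(1/h_k^2)\asymp k$ for GELU, and $\log(1/h_k^2)\asymp\sqrt k$ for the other four. ∎

### B.2 Depth preserves the index

**Lemma B.1.** If $\sigma$ has index $\beta$, so does the coefficient sequence of every network kernel.

*Proof.* All the series involved have nonnegative coefficients.

*Lower bound.* Say that $A$ dominates $A'$ if $A\ge c\,t^rA'$ coefficientwise for some $c>0$ and integer $r\ge0$. The lower bound in Definition 2.2 then passes from $A'$ to $A$. It holds for $K_1$ and for $\dot K_1=K_1'/q_1$.

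A nonzero product dominates each of its factors. For $\ell\ge2$, both $K_\ell$ and $\dot K_\ell$ dominate a positive power of $c_\ell$, and hence dominate $K_{\ell-1}$. Induction gives the lower bound for every network kernel.

*Upper bound, for $\beta>0$.* Consider the series whose coefficients are $O(e^{-k^b})$ for every $0<b<\beta$. This class is closed under sums, products and differentiation. It remains to show that it is closed under compositions $A\circ A'$ with $A'(1)=1$.

Let $X_1,X_2,\dots$ be independent with generating function $A'$. Fix $b<\beta$, and put $C_1=\max(1,\mathbb E[X_1e^{X_1^b}])<\infty$ and $\theta=k^{b-1}$. Since $\theta\min(X_1,k)\le X_1^b$ and $e^y\le1+ye^y$,
$$\mathbb E\,e^{\theta\min(X_1,k)}\le1+C_1\theta .$$
The event $X_1+\dots+X_n\ge k$ is unchanged when each $X_i$ is truncated at $k$. Its probability is therefore at most $e^{C_1\theta n-\theta k}$, which is at most $e^{-k^b/2}$ for $n\le k/(2C_1)$.

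The $k$-th coefficient of $A\circ A'$ is thus at most $A(1)e^{-k^b/2}$ plus the sum of the coefficients of $A$ beyond degree $k/(2C_1)$. This is $O(e^{-ck^b})$, and $b<\beta$ was arbitrary. ∎

## C Multiscale Hessians at infinite width

### C.1 A counting lemma

**Lemma C.1.** Let $P$ be a mixture of multinomial laws with $k\ge1$ trials, whose cell probabilities satisfy $q_i\le v_i$ for $i\ge0$. Let $0<s<1$.

(a) If $v_i=C(i+1)^{-a'}$ and $s>1/a'$, then $\sum_\alpha P(\alpha)^s\le\exp(C_sk^s)$.

(b) If $v_i=Cr^i$ with $0<r<1$, then, with $C'$ independent of $s$ and $k$,
$$\sum_\alpha P(\alpha)^s\le\exp\Big(C'\log^2(k+1)+\frac{\pi^2}{6s\log(1/r)}\Big).$$

*Proof.* Choose $n$ such that $kv_i<1$ for $i>n$. Put $w_i=1$ for $i\le n$, and $w_i=(kv_i)^{s-1}$ for $i>n$. The multinomial theorem gives
$$\sum_\alpha P(\alpha)w^\alpha=\mathbb E\Big(\sum_iq_iw_i\Big)^k\le\Big(1+\sum_{i>n}v_iw_i\Big)^k\le\exp\Big(\sum_{i>n}(kv_i)^s\Big).$$
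By Hölder's inequality,
$$\sum_\alpha P(\alpha)^s\le\Big(\sum_\alpha P(\alpha)w^\alpha\Big)^s\Big(\sum_{|\alpha|=k}(w^\alpha)^{-\frac s{1-s}}\Big)^{1-s}\le(k+1)^{n+1}\prod_{i>n}\frac{e^{s(kv_i)^s}}{1-(kv_i)^s}.$$

For (a), take $n=O(k^{1/a'})$ with $kv_i\le1/2$ for $i>n$. The logarithm of the bound is at most $C_s(k^{1/a'}\log(k+1)+k^s)$, which is $O(k^s)$.

For (b), take $n=O(\log(k+1))$ with $kv_{n+i}\le r^i$ for $i\ge1$. Comparison with integrals gives
$$\sum_{i\ge1}sr^{is}\le\frac1{\log(1/r)},\qquad-\sum_{i\ge1}\log(1-r^{is})\le\frac{\pi^2}{6s\log(1/r)} .\qquad∎$$

In the orthonormal monomial basis of symmetric tensors, $\mathbb E[x^{\otimes k}(x^{\otimes k})^T]$ has diagonal entries $P_k(\alpha)=\mathbb E\binom k\alpha x^{2\alpha}$. This is a mixture of multinomial laws with $q_i=x_i^2\le\varepsilon_i^2$. Jensen's inequality in each basis vector gives
$$\operatorname{tr}\rho_k^s\le\sum_\alpha P_k(\alpha)^s.\tag{6}$$

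### C.2 Proof of Theorem 2.4(a)

*Upper bound.* Choose $1/a<s<b<\beta$. By (4), (6) and Lemmas B.1 and C.1(a),
$$j\lambda_j^s\le C\sum_k\exp(-sk^b+C_sk^s)<\infty .$$
Letting $s\downarrow1/a$ gives $\lambda_j\le j^{-a+o(1)}$. This bound holds uniformly over all probability measures on unit vectors with $|x_i|\le\varepsilon_i$.

*Lower bound.* Fix $k\ge1$ with $p_k>0$. Let $G$ be the second moment matrix of $(u_1,\dots,u_{2j})$. This vector has differential entropy at least $-2j\log M$. Gaussians maximize entropy for given second moments, so $\det G\ge(2\pi eM^2)^{-2j}$.

Since $\operatorname{tr}G\le2j$, the product of the $j$ largest eigenvalues is at most $2^j$. Thus $\det G\le2^j\lambda_j(G)^j$, and $\lambda_j(G)\ge c$. By (4) and (5), $\lambda_j\ge c\,\varepsilon_{2j}^2\ge cj^{-a}$. ∎

### C.3 Proof of Theorem 2.4(b)

The trace gives $\lambda_j\le K(1)/j$. For the lower bound, we find one degree whose spectrum has enough mass just beyond position $j$.

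**Step 1: high degrees have spread-out spectra.** Let $x,y$ be independent samples, built from $u,u'$. In Lagrange's identity for $\tilde x,\tilde y$, keep only the minors that involve the constant coordinate. This gives
$$1-(x\cdot y)^2\ge R^{-4}\sum_{i\ge1}\varepsilon_i^2(u_i-u_i')^2 .$$
Use $1-t\le e^{-t}$ and integrate over $u_1,\dots,u_n$ with the density bound. For every $n$,
$$\operatorname{tr}\rho_k^2=\mathbb E(x\cdot y)^{2k}\le\Big(\frac{\sqrt\pi MR^2}{\sqrt k\,\varepsilon_n}\Big)^n .$$
Take $n=\lceil3\log j\rceil$ for a power law and $n=\lceil\sqrt{\log j}\,\rceil$ for a cascade. Then
$$\operatorname{tr}\rho_k^2\le j^{-3}\quad\text{for all }k\ge k(j),\tag{7}$$
where $k(j)=O(\log^aj)$ in the first case and $k(j)=\exp(O(\sqrt{\log j}))$ in the second.

**Step 2: the activation gives these degrees enough weight.** By Lemma B.1, there are degrees $0=k_0<k_1<\cdots$, with gaps bounded by a constant $D$, such that for $i\ge1$:

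- if $\beta=0$, then $p_{k_i}\ge ck_i^{-C}$;
- if $\beta>0$, then $p_{k_i}\ge c\exp(-k_i^b)$, for a fixed $b\in(\beta,1/a)$.

Let $k_m$ be the first of them that is at least $k(j)$. In both cases,
$$k_m=j^{o(1)},\qquad\min_{1\le i\le m}p_{k_i}\ge j^{-o(1)}.\tag{8}$$
This is where $a\beta<1$ is used.

**Step 3: the spectral mass cannot jump past position $j$.** Put
$$T_k(j)=\sum_{i>j}\lambda_i(\rho_k)=\min_{\operatorname{rank}\Pi\le j}\mathbb E\big(1-\|\Pi x^{\otimes k}\|^2\big),$$
where the minimum is over orthogonal projections. Let $\Pi_r$ project onto the coordinates $0,\dots,r-1$, and let $\tau_r=\sum_{i\ge r}\varepsilon_i^2$. Then $\|\Pi_rx\|^2\ge1-\tau_r$. Testing with $\Pi\otimes\Pi_r^{\otimes l}$ gives
$$T_{k+l}(jr^l)\le T_k(j)+l\tau_r.\tag{9}$$

Fix $\delta>0$, and put $r=\lceil j^\delta\rceil$ and $J=jr^D$. We have $T_0(j)=0$. By (7) and Cauchy–Schwarz, $T_{k_m}(j)\ge1-1/j$. By (8), $k_m\tau_r\to0$. For large $j$, (9) therefore gives
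$$\sum_{i=1}^m\big[T_{k_i}(j)-T_{k_i}(J)\big]\ge\sum_{i=1}^m\big[T_{k_i}(j)-T_{k_{i-1}}(j)\big]-k_m\tau_r\ge\frac12 .$$
The $i$-th term on the left is at most $J\lambda_j(\rho_{k_i})$. Hence $\lambda_j(\rho_{k_i})\ge1/(2k_mJ)$ for some $i\le m$. By (4) and (8), $\lambda_j\ge j^{-1-D\delta-o(1)}$. Since $\delta$ is arbitrary, the proof is complete. ∎

### C.4 Proof of Theorem 2.6

*Upper bound.* Put $A=\pi^2/(12\log(1/\varepsilon))$ and fix $0<b<\beta$. Apply (4), (6) and Lemma C.1(b) with $r=\varepsilon^2$. As $s\downarrow0$,
$$\operatorname{tr}\mathcal K^s\le Ce^{A/s}\sum_ke^{-sk^b+C\log^2(k+1)}=e^{(A+o(1))/s}.\tag{10}$$
To estimate the sum, split it at $k=s^{-2/b}$. The first part is $\exp(O(\log^2(1/s)))$. The second part is bounded, because there $sk^b\ge k^{b/2}$.

Take $s=2A/\log j$ in $j\lambda_j^s\le\operatorname{tr}\mathcal K^s$. This gives $\log\lambda_j\le-(1+o(1))\log^2j/(4A)$, which is (2).

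*Lower bound.* For an integer $m$, put $D=\lceil m^{2/3}\rceil$. Let $\mathcal A$ consist of the $\alpha=(\alpha_1,\dots,\alpha_D)$ with $\sum_ii\alpha_i=m$ and $|\alpha|\le D$. These are the partitions of $m$ into at most $D$ parts of size at most $D$.

The number of all partitions of $m$ is $\mathrm p(m)\sim e^{\pi\sqrt{2m/3}}/(4\sqrt3\,m)$ (Hardy & Ramanujan, 1918). At most $m\,\mathrm p(m-D)=o(\mathrm p(m))$ of them have a part larger than $D$. By conjugation, equally many have more than $D$ parts. Thus $|\mathcal A|\sim\mathrm p(m)$.

A polynomial $\phi$ of degree at most $D$ in $D$ variables is a combination of at most $4^D$ orthonormal tensor Legendre polynomials. The monomial coefficients of the normalized Legendre polynomial of degree $l$ have $\ell^1$ norm at most $\sqrt{2l+1}\,(1+\sqrt2)^l\le5^l$. So the monomial coefficients of $\phi$ have $\ell^2$ norm at most $10^D\|\phi\|_{L^2}$. It follows that $\lambda_{\min}(G_{\mathcal A})\ge100^{-D}$.

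By Lemma B.1, for large $m$ some $k\in\{D,D+1\}$ has $p_k\ge\exp(-D^{5/4})=e^{-o(m)}$. Now (4) and (5) give
$$\lambda_{|\mathcal A|}\ge p_kR^{-2k}\,100^{-D}\varepsilon^{2m}=\varepsilon^{2m}e^{-o(m)} .$$
Given $j$, take the least $m$ with $|\mathcal A|\ge j$. Then $m\sim\frac3{2\pi^2}\log^2j$, and the bound matches (2). ∎

## D Multiscale Hessians during training

### D.1 Proof of Theorem 2.7(a)

Each of the five activations is holomorphic, with bounded derivative, on the strip $|\operatorname{Im}z|\le1$. Since $a>2$, we have $\sum_i\varepsilon_i<\infty$. Put $\Phi=f^\ell/\sqrt{n_\ell}$.

An input perturbation $\zeta$ changes every pre-activation by at most $C\|\zeta\|_1$, by induction over the layers. Hence there is $r_0>0$ such that $\Phi(x+\zeta)$ is holomorphic and of norm at most $C$, for $x$ in the box and complex $\zeta$ with $\|\zeta\|_1\le r_0$. These constants do not depend on the widths or the weights.

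Subdivide finitely many sides of the box. This partitions it into a fixed number of cells with half-widths $\delta_i\le\varepsilon_i$ and $\sum_i\delta_i\le r_0/(2e)$. On a cell with center $\bar x$, write $\Phi=\sum_\alpha c_\alpha(x-\bar x)^\alpha$. For $|\alpha|=k\ge1$, Cauchy's estimate on the polydisc of radii $r_0\alpha_i/k$ gives
$$\|c_\alpha\|\le Cr_0^{-k}\frac{k^k}{\alpha^\alpha}\le C\Big(\frac e{r_0}\Big)^k\binom k\alpha .$$
Put $q_i=\delta_i/\sum_l\delta_l$, so that $q_i\le C\varepsilon_i$. Then
$$\|c_\alpha\|\,\delta^\alpha\le C\,2^{-k}\binom k\alpha q^\alpha.\tag{11}$$
The series therefore converges uniformly on the cell. It equals $\Phi$ when $x-\bar x$ is finitely supported, and by continuity on the whole cell.

Define $V\phi=\mathbb E[\phi\,\Phi]$, so that $C^\ell=VV^*$. The operator $V$ is a sum of rank-one operators, one for each cell and each $\alpha$, with norms bounded by (11). For $2s<1$, subadditivity gives
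$$\operatorname{tr}(C^\ell)^s\le C\sum_k2^{-2sk}\sum_{|\alpha|=k}\Big(\binom k\alpha q^\alpha\Big)^{2s}.$$

Apply Lemma C.1 with exponent $2s$. For a power law, use $a'=a/2$. The sum is then finite for every $1/a<s<1/2$. For a cascade, use $r=\varepsilon$. The sum is then at most $e^{(A+o(1))/s}$, as in (10). The eigenvalue bounds follow as in Appendices C.2 and C.4. ∎

### D.2 Proof of Theorem 2.7(b)

Write $W=W^1$ and $z_\nu=\sum_iW_{\nu i}\varepsilon_iu_i$. The entries of $W$ are bounded, so $\mathbb Ez_\nu^2\le C$. Hence $\operatorname{tr}C^1\le C$ and $\lambda_{\min}(C^1)\le C/n$. For the lower bound, we construct a test function for each neuron that is almost orthogonal to all the others.

**Step 1: a block of fine coordinates separates the neurons.** Put $Q=\log\log n$ for a power law, and $Q=\exp(\sqrt{\log n})$ for a cascade. Let
$$r=\lceil20\log n/\log Q\rceil=o(\log n).$$
Let $I$ consist of $2r$ consecutive coordinates, starting from the first one with $\varepsilon_i\le Q^{-2}$. Group them into $r$ pairs.

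For two distinct rows of $G$ and one pair of columns, the $2\times2$ minor has modulus below $2/Q$ with probability at most $3Q^{-1/2}$. Indeed, a given entry has modulus below $Q^{-1/2}$ with probability $Q^{-1/2}$. Otherwise the diagonally opposite entry must lie in an interval of length at most $4Q^{-1/2}$.

Outside an event of probability $n^22^r(3Q^{-1/2})^{r/2}\le n^{-3+o(1)}$, every two rows therefore have at least $r/2$ minors of modulus at least $2/Q$. We work on the complement of this event. On $I$ we have $|\Delta_{\nu i}|\le BQ^{-2}$. So for large $n$, the same minors of $W$ have modulus at least $1/Q$, and the entries of $W$ on $I$ have modulus at most $2$.

For all real $\zeta,\xi$, each such pair then contains a coordinate with
$$|\zeta W_{\nu i}+\xi W_{\nu'i}|\ge|\zeta|/(4Q).\tag{12}$$

**Step 2: a positive Fourier window.** Let $\widetilde{\mathbb E}$ denote expectation when the $u_i$ with $i\in I$ are given the triangular density $1-|u|$. For nonnegative integrands, $\widetilde{\mathbb E}\le4^r\,\mathbb E$, and $4^r=n^{o(1)}$. The characteristic function of the triangular density is $(\sin(t/2)/(t/2))^2$, which lies in $[0,4/t^2]$.

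Write $z_\nu=z_\nu^I+y_\nu$, where $z_\nu^I$ collects the terms with $i\in I$. Put $\omega=16Q^2/\min_{i\in I}\varepsilon_i$. By (12),
$$\big|\widetilde{\mathbb E}\,e^{\mathrm i(\zeta z^I_\nu+\xi z^I_{\nu'})}\big|\le Q^{-r}\le\tau:=n^{-20}\qquad(\nu\ne\nu',\ |\zeta|\ge\omega/2,\ \xi\in\mathbb R).\tag{13}$$

We have $\omega\to\infty$. Moreover $\omega\le(\log n)^{a/2+o(1)}$ for a power law, and $\omega\le\exp(O(\sqrt{\log n}))$ for a cascade. The condition $a\beta<1$ means that either $\sigma$ is ReLU, or $\beta=1/2$ and $a<2$. In both cases the table in Appendix B.1 gives
$$\omega=n^{o(1)},\qquad\min_{[\omega/2,\,3\omega/2]}F\ge n^{-o(1)}.\tag{14}$$

**Step 3: test functions.** Define
$$\psi_\nu=e^{-\mathrm i\omega z_\nu}\mathbf 1\{|y_\nu|\le1/\omega\},\qquad H_{\nu\nu'}=\widetilde{\mathbb E}\,[\psi_\nu\,\sigma(z_{\nu'})].$$
By independence and (13), the Gram matrix of the $\psi_\nu$ under $\widetilde{\mathbb E}$ has norm at most $2$.

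Put $\Lambda(\xi)=-\widehat{\sigma''}(\xi)/(2\pi\xi^2)$, so that $|\Lambda(\xi)|\le C\xi^{-2}$. Comparing second derivatives as distributions shows that, for some constants $d_0,d_1$,
$$\sigma(z)=d_0+d_1z+\int_{\mathbb R}\big(e^{\mathrm i\xi z}-1-\mathrm i\xi z\mathbf 1_{|\xi|\le1}\big)\Lambda(\xi)\,d\xi .$$
Let $\Gamma(\xi)=\widetilde{\mathbb E}[\psi_\nu e^{\mathrm i\xi z_{\nu'}}]$. By Fubini's theorem,
$$H_{\nu\nu'}=d_0\Gamma(0)-\mathrm id_1\Gamma'(0)+\int_{\mathbb R}\big(\Gamma(\xi)-\Gamma(0)-\xi\Gamma'(0)\mathbf 1_{|\xi|\le1}\big)\Lambda(\xi)\,d\xi .$$

We have $|\Gamma''|\le C$. By (13), $|\Gamma(\xi)|\le\tau$ unless $\nu=\nu'$ and $|\xi-\omega|<\omega/2$. Taylor's formula with step $\sqrt\tau$ then gives $|\Gamma'(0)|\le C\sqrt\tau$.

On $|\xi|\le\tau^{1/4}$, the integrand is bounded by $C$. Elsewhere the bracket is $O(\sqrt\tau)$, apart from the exceptional values of $\Gamma(\xi)$. Therefore
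$$H_{\nu\nu'}=\mathbf 1_{\nu=\nu'}\int_{\omega/2}^{3\omega/2}\Gamma(\xi)\Lambda(\xi)\,d\xi+O(n^{-5}).\tag{15}$$

**Step 4: the diagonal.** For $\nu=\nu'$ and $|\zeta|\le\omega/2$,
$$\Gamma(\omega+\zeta)=\widetilde{\mathbb E}\big[e^{\mathrm i\zeta z_\nu^I}\big]\;\mathbb E\big[\cos(\zeta y_\nu)\mathbf 1\{|y_\nu|\le1/\omega\}\big].$$
The first factor is nonnegative, and it is at least $1/2$ for $|\zeta|\le c$.

The variable $y_\nu$ is symmetric and log-concave, with bounded variance. Among intervals of a given length, the centered one has the largest probability. Chebyshev's inequality thus gives $\mathbb P(|y_\nu|\le1/\omega)\ge c/\omega$, and the second factor is at least $c/\omega$.

Since $\Lambda$ has constant phase on $(0,\infty)$, (14) shows that the integral in (15) has modulus at least $n^{-o(1)}$. Hence, for every $v\in\mathbb R^n$,
$$n^{-o(1)}\|v\|^2\le\|Hv\|^2\le2\,\widetilde{\mathbb E}(v\cdot f^1)^2\le2\cdot4^r\,n\;v^TC^1v .$$
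All estimates are uniform over the $\Delta$ satisfying (3). ∎

## E Proofs of the convergence properties

### E.1 Proof of Theorem 3.1

Let $\hat\lambda_1\ge\dots\ge\hat\lambda_N$ be the eigenvalues of the matrix. The trace gives $\hat\lambda_1\le K(1)$ and $\hat\lambda_N\le K(1)/N$. Taking $\mathcal A=\{0\}$ in (5) and using (4) gives $\hat\lambda_1\ge c$. It remains to estimate $\hat\lambda_N$.

*Case $a\beta<1$.* Take $k=k_m$ from Appendix C.3, with $j=N$. The matrix $[(x^{(i)}\cdot x^{(j)})^k]$ has unit diagonal. By (7), the squares of its off-diagonal entries have expected sum at most $1/N$. With probability tending to one it is therefore at least $\frac12 I$. By (8), $\hat\lambda_N\ge p_k/(2N)\ge N^{-1-o(1)}$.

*Case $a\beta>1$.* The upper bound of Appendix C.2 applies to the empirical measure and gives $\hat\lambda_N\le N^{-a+o(1)}$.

For the lower bound, let $n=\lceil N\log^2N\rceil$. Let the rows of $U\in\mathbb R^{N\times n}$ be the sampled vectors $(u_1,\dots,u_n)$. Write $\mathsf M(X)$ for the essential supremum of the density of $X$. Independent random vectors in $\mathbb R^n$ satisfy
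$$\mathsf M\Big(\sum_iX_i\Big)^{-2/n}\ge\frac1e\sum_i\mathsf M(X_i)^{-2/n}$$
(Bobkov & Chistyakov, 2014). For a unit vector $v$, the density of $U^Tv$ is thus at most $(\sqrt e\,M)^n$. For small enough $c$, it follows that $\mathbb P(\|U^Tv\|\le2c\sqrt n)\le e^{-n}$.

We have $\|U\|\le\sqrt{Nn}$, and the unit sphere has a $c/\sqrt N$-net with $e^{O(N\log N)}$ points. A union bound gives $UU^T\succeq c^2nI$ with probability tending to one. By (4) and (5), with a fixed $k\ge1$ such that $p_k>0$,
$$\hat\lambda_N\ge c\,\varepsilon_n^2\,n/N=N^{-a-o(1)}.\qquad∎$$

### E.2 Proof of Corollary 3.2

We first show that, as $\lambda\downarrow0$,
$$\sum_{\lambda_j\le\lambda}\lambda_j=\lambda^{1-1/a_*+o(1)}.\tag{16}$$
The sum is at most $\lambda^{1-s}\operatorname{tr}\mathcal K^s$. Let $s\downarrow1/a_*$, or take $s=1$ if $a_*=1$. This gives the upper bound.

For the lower bound with $a_*<\infty$, keep the indices $J\le j\le2J$, where $J=\lceil\lambda^{-1/a_*-\delta}\rceil$, and let $\delta\downarrow0$. For $a_*=\infty$, keep the first eigenvalue below $\lambda$. It is $\lambda^{1+o(1)}$, because $\log\lambda_{j+1}\sim\log\lambda_j$ by Theorem 2.6.

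(i) Here $P_t(\lambda)=(1-\lambda/\lambda_1)^t$. It is at least $1/2$ for $\lambda\le\lambda_1/(2t)$, and at most $e^{-ct^\delta}$ for $t^{-1+\delta}\le\lambda\le\lambda_1$. Both bounds follow from (16).

(ii) Markov's polynomial inequality gives $|P_t'|\le Ct^2$ on $[0,\lambda_1]$. Hence $P_t\ge1/2$ on $[0,ct^{-2}]$, and (16) applies.

(iii) Here $P_t(\lambda)=\prod_{j\le t}(1-\lambda/\lambda_j)$. It vanishes at $\lambda_1,\dots,\lambda_t$ and lies in $[0,1]$ on $[0,\lambda_t]$. Thus $\mathcal E_t\le\frac12\sum_{j>t}\lambda_j$, and Theorem 2.4 gives the claim for finite $a_*$. For $a_*=\infty$, Theorem 2.6 gives $\log\mathcal E_t\le-(c_\varepsilon+o(1))\log^2t$. This is at most $-2m\log(1/\varepsilon)$ once $\log t\ge(\pi+o(1))\sqrt{2m/3}$. ∎
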